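# When Conditional Variances Suffice for Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive-noise methods infer causal relations by testing whether regression residuals are independent of the predictors. A regression-free alternative tests only whether a conditional variance is constant. We ask what this weaker test misses in linear systems. If the noises are Gaussian scale mixtures, such as Laplace, logistic or finite-variance Student noises, it misses nothing, for any coefficients, hidden variables and conditioning set. We prove that the conditional variance is smallest when the conditioning variables are at their means, and that equality at one other value of the tested predictor implies full independence of the residuals. If no noise is Gaussian, this equality also certifies that the regression coefficient is a causal effect, with no faithfulness assumption. The equivalence can fail when a single noise leaves the class, and we determine all the failures for a linear equation with Laplace noise. For each positive value below the noise variance, exactly one distribution of the cause, up to translation, makes the backward conditional variance constant at that value. These causes occur at every signal-to-noise ratio, and the residual test orients all of them correctly.

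## 1 Introduction

Conditional independencies determine a causal structure only up to an equivalence class. Additive-noise (AN) models separate the members of a class, because independent residuals can usually be obtained only in the causal direction (Shimizu et al., 2006; Hoyer et al., 2009). Chicharro, Panzeri and Shpitser (2019) extended this approach to hidden variables and to equations that become additive after conditioning. Alongside the independence of nonlinear regression residuals (nrr-independence), they introduced the constancy of a conditional variance (cv-independence) as a basis for inference.

The second property follows from the first. Chicharro et al. observed that the converse can fail through higher moments, and argued that a failure in the anticausal direction requires tuning. This leaves open how the two tests compare in a given system. *When does a constant conditional variance force independent residuals, and what are the exceptions?* The question is nontrivial even for a sum of two independent variables, because the backward regression is an unknown nonlinear function.

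We answer it in two settings. For linear systems driven by Gaussian scale mixtures, there are no exceptions, and both properties reduce to an equality between two numbers. For a linear equation with Laplace noise and an arbitrary cause, exceptions exist, and we classify them.

Section 2 reviews earlier results. Section 3 proves an inequality for conditional variances. Section 4 derives from it the equivalence of the two tests and its causal consequences. Section 5 classifies the exceptions for Laplace noise, and Section 6 gives examples. Proofs are in the Appendix.

## 2 Previous work on residual and variance independencies

Let $X$ and $Y$ be random variables and $\mathbf S$ a possibly empty set of further variables. We write $\sigma_{Y|X,\mathbf S}(x,\mathbf s)$ for the variance of $Y$ given $X=x$ and $\mathbf S=\mathbf s$. The following notions are those of Chicharro et al. (2019).

**Definition 1** *Cv-independence and nrr-independence:* ‘$Y$ is cv-independent of $X$ given $\mathbf S$ if, for each $\mathbf s$, $\sigma_{Y|X,\mathbf S}(x,\mathbf s)$ does not depend on $x$. It is nrr-independent of $X$ given $\mathbf S$ if, for each $\mathbf s$, some residual $Y-f(X;\mathbf s)$ is independent of $X$ given $\mathbf S=\mathbf s$.’

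Their criteria infer that $X$ is a potential cause of an adjacent $Y$, meaning a parent or a variable that shares a hidden parent with it. They require an independence given $\mathbf S$, and the failure of the reverse independence given every subset of $\mathbf S$. Soundness rests on their faithfulness Assumptions 3 and 4, for the cv and nrr versions respectively. These assumptions say that, if $Y$ is a parent of $X$ and is cv(nrr)-independent of $X$ given $\mathbf S$, then the reverse independence holds given some subset of $\mathbf S$.

Much is known about independent residuals. The Darmois–Skitovich theorem underlies the identifiability of linear non-Gaussian systems (Shimizu et al., 2006). With nonlinear backward regression and smooth positive densities, a linear equation is reversible only for Gaussian or log-gamma pairs (Zhang and Hyvärinen, 2009, Lemma 7). With hidden variables, Entner et al. (2012) used the independence of linear residuals to test whether a regression estimates a causal effect. Their result is the closest precedent for our Theorem 3.

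Less is known about variances alone. Classical characterizations of normality combine a constant conditional variance with a *linear* regression (Kagan et al., 1973). Linearity can be dropped when $Y=X+\varepsilon$ with standard Gaussian noise. In that case $\sigma_{X|Y}=1+(\log p_Y)''$ (Hatsell and Nolte, 1971), so a constant variance forces a Gaussian cause. Wiedermann et al. (2017) inferred direction from heteroscedasticity in the residuals of the reversed linear regression. The conditional second moment of those residuals also contains the error of the linear fit, which cv-independence ignores. More recent work uses heteroscedasticity built into the generating equations (Chikahara, 2026), or weakens the independence of the noises to mean independence (Mesters et al., 2026). We keep the usual independent noises and weaken only the property being tested.

## 3 Conditional variances of Gaussian scale mixtures

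**Definition 2** *Scale-mixture system:* ‘The noises are $\varepsilon_j=\sqrt{\tau_j}\,g_j$, $j=1,\dots,n$, where the $g_j$ are standard Gaussian, the $\tau_j$ are positive, and all $2n$ variables are independent. We assume $E\tau_j<\infty$ and $E\tau_j^{-1/2}<\infty$. The observed variables are linearly independent linear forms in the noises.’

The two moment conditions say that each noise has finite variance and a bounded density. A noise is Gaussian exactly when its $\tau_j$ is constant. The class includes the Laplace and logistic laws, Student laws with more than two degrees of freedom, and densities proportional to $e^{-|x|^p}$ with $0<p\le2$ (Andrews and Mallows, 1974; Eskenazis et al., 2018). The noises may have different laws and may outnumber the observed variables.

All variables have mean zero. Their joint density is positive and continuous, and we use it to define conditional variances at every point.

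Let $Y$ be an observed variable and $\mathbf W$ a vector of other observed variables. Given $\tau=(\tau_1,\dots,\tau_n)$ the system is Gaussian, so $E[Y\mid\mathbf W,\tau]=\theta(\tau)\cdot\mathbf W$ for a coefficient vector $\theta(\tau)$.

**Theorem 1** *The conditional variance is smallest at the mean:* ‘In a scale-mixture system, $\sigma_{Y|\mathbf W}$ is finite and continuous. For every $\mathbf w$,

$$
\sigma_{Y|\mathbf W}(\mathbf w)-\sigma_{Y|\mathbf W}(\mathbf 0)\ \ge\ \operatorname{Var}\big(\theta(\tau)\cdot\mathbf w\mid\mathbf W=\mathbf w\big)\ \ge\ 0.\text{’}\tag{1}
$$

Proof of Theorem 1: See Appendix.

Moving $\mathbf w$ away from zero has two effects. It changes the posterior distribution of the scales, and it turns uncertainty about $\theta(\tau)$ into variance of $Y$. The proof shows that the first effect cannot lower the variance, so it cannot cancel the second.

The main tool is the FKG inequality. Correlation inequalities for the scales of Gaussian mixtures were used by Eskenazis et al. (2018) and by Barthe and Klartag (2019), who studied even log-concave perturbations. For graph Laplacians, the FKG property of the determinant weight that appears in our proof was established by Buchholz (2021). Here we use it to compare conditional variances and to determine when they are equal.

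## 4 Structure learning from two conditional variances

### 4.1 The equivalence of cv-independence and nrr-independence

Let $a$ be the coefficient of $X$ in the linear least-squares regression of $Y$ on $(X,\mathbf S)$, and put $R=Y-aX$. Define an undirected graph $\Gamma_{\mathbf S}$ whose nodes are $X$, $R$ and the non-Gaussian noises. Two nodes are joined if their partial covariance given $\mathbf S$ is nonzero, that is, if they remain correlated after linear regression on $\mathbf S$.

**Theorem 2** *Two variances decide residual independence:* ‘For distinct observed variables $X$, $Y$, $\mathbf S$ of a scale-mixture system, the following are equivalent:

i) $\sigma_{Y|X,\mathbf S}(x,\mathbf 0)=\sigma_{Y|X,\mathbf S}(0,\mathbf 0)$ for at least one $x\ne0$;

ii) $Y$ is cv-independent of $X$ given $\mathbf S$;

iii) $Y$ is nrr-independent of $X$ given $\mathbf S$;

iv) $R\perp X\mid\mathbf S$;

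v) $X$ and $R$ lie in different connected components of $\Gamma_{\mathbf S}$.

When these conditions fail, $\sigma_{Y|X,\mathbf S}(x,\mathbf 0)>\sigma_{Y|X,\mathbf S}(0,\mathbf 0)$ for every $x\neq0$.’

Proof of Theorem 2: See Appendix.

Condition i) concerns one moment, at two values of $X$ and one value of $\mathbf S$. It implies that the regression is linear in $X$ and that the residuals are independent of $X$ at all values of $\mathbf S$. No choice of coefficients or of mixing distributions can hide a dependence in the higher moments. In particular, the cv and nrr criteria always give the same output in these systems.

### 4.2 Inferring causes without faithfulness

Consider now an acyclic system

$$
V_i=\sum_{j}b_{ij}V_j+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}
$$

with noises as in Definition 2. Any of the variables may be hidden. Let $\phi_{YX}$ be the sum, over the directed paths from $X$ to $Y$ that avoid $\mathbf S$, of the products of their coefficients. This is the causal effect of $X$ on $Y$ when $\mathbf S$ is held fixed by intervention.

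**Theorem 3** *Cv-independence certifies a causal effect:* ‘Suppose that no noise in Eq. 2 is Gaussian. If condition i) of Theorem 2 holds, then $a=\phi_{YX}$. Consequently, either $a=0$ and $X\perp Y\mid\mathbf S$, or $X$ is an ancestor of $Y$.’

Proof of Theorem 3: See Appendix.

The set $\mathbf S$ may contain colliders and descendants of either variable. If $Y$ is a parent of $X$, only the first alternative is possible, and the reverse independence then holds given $\mathbf S$ itself. Assumptions 3 and 4 of Chicharro et al. are therefore true in these systems for all parameter values. Of their $2^{|\mathbf S|}$ reverse checks, only the one for $\mathbf S$ is needed. The conclusion also excludes a relation due to confounding alone, and it gives the size of the effect.

**Proposition 1** *Identification without hidden variables:* ‘Suppose that no noise in Eq. 2 is Gaussian and that all variables are observed. Then $Y$ has no children if and only if condition i) holds for every other variable $X$, with $\mathbf S$ the set of all remaining variables.’

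Proof of Proposition 1: See Appendix.

Removing childless variables one at a time gives a causal ordering, and linear regression then gives the graph.

## 5 Causes that conditional variances cannot detect

We now keep the noise of the effect in the scale-mixture class and allow the cause to have any distribution. We take

$$
Y=X+\varepsilon,\qquad X\perp\varepsilon,\qquad p_\varepsilon(e)=\tfrac12e^{-|e|}.\tag{3}
$$

Every linear equation with nonzero slope and Laplace noise has this form after rescaling. The noise variance is $2$, and both independencies hold in the causal direction.

**Theorem 4** *Symmetric cv-independence with Laplace noise:* ‘In Eq. 3, let $X$ range over all nonconstant real random variables.

i) If $\sigma_{X|Y}$ equals a constant $c$, then $0<c<2$.

ii) For each $c\in(0,2)$ there is exactly one distribution of $X$, up to translation, for which $\sigma_{X|Y}\equiv c$. Its centered version has an even density, which is positive and analytic on a bounded interval $(-\ell,\ell)$ and zero outside it.

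iii) For none of these distributions is $X$ nrr-independent of $Y$.

iv) Their variances take every value in $(0,\infty)$.’

Proof of Theorem 4: See Appendix.

For the variance test, Laplace noise thus behaves like Gaussian noise. Each possible value of the conditional variance has one exceptional cause, up to translation. The difference is that the residual test still finds the direction. The theorem also shows that the hypothesis of Theorem 2 cannot be dropped for even one noise, although that noise is symmetric and bounded.

The proof splits the posterior of $X$ at the observed value $y$. A constant variance forces the two parts to have the same second moment about the posterior mean. This closes a system of three differential equations, which preserves an order between its solutions. Existence follows by shooting, and uniqueness follows from the order.

## 6 Examples

**Two Laplace variables.** Let $X$ in Eq. 3 also be standard Laplace. Its posterior is flat between $0$ and $y$ and has exponential tails of rate $2$. Integration gives

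$$
\sigma_{X|Y}(y)=\frac12+\frac{y^2(3+|y|)}{12(1+|y|)} .
$$

As Theorem 2 predicts, any $y\ne0$ reveals the anticausal direction.

**A hidden confounder.** Let $X=U+\varepsilon_x$ and $Y=bX+b'U+\varepsilon_y$, with three independent non-Gaussian scale mixtures and $\mathbf S=\emptyset$. Then

$$
R=(b-a)\varepsilon_x+(b-a+b')U+\varepsilon_y .
$$

Condition v) holds exactly when $b'=0$, so the two variances differ exactly when there is confounding. This includes the case in which $U$ and $\varepsilon_x$ have the same law, where $E[Y\mid X]$ is linear and gives no sign of confounding.

**An exception in closed form.** Other noises also have exceptional causes. Let $Y=X+\varepsilon$, where $\varepsilon$ has density $se^{-s}$ for $s>0$. Parametrize the real line by $y=\mu-\frac12\operatorname{arcoth}\mu$ with $\mu>1$, and put $G(y)=\sqrt{\mu^2-1}$. Differentiation in $y$ gives

$$
G'=\sqrt{1-(2\mu^2-1)^{-2}},\qquad(\mu G)'=2G,\qquad\big((\mu^2+\tfrac12)G\big)'=3\mu G .
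$$

Thus $G''$ is positive and integrable, and it decays like $e^{2y}$ at $-\infty$. Give $X$ the density proportional to $e^{-x}G''(x)$. For $j=1,2,3$, the integrals $\int_0^\infty s^jG''(y-s)\,ds$ equal $G$, $\mu G$ and $(\mu^2+\frac12)G$. Hence $E[\varepsilon\mid Y=y]=\mu$ and $\sigma_{X|Y}\equiv\frac12$. Nrr-independence fails, because the conditional support of $\varepsilon$ stays fixed while its mean moves.

## 7 Conclusions

We compared conditional variances with independent residuals as a source of causal information. In linear systems with Gaussian scale-mixture noises the two are equivalent, and a one-sided comparison of two variances decides both. When no noise is Gaussian, this comparison certifies causal effects in the presence of hidden variables and without faithfulness. With an unrestricted cause the variance test is strictly weaker, and for Laplace noise we found all the causes that it misses.

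These results concern population distributions and linear equations. They do not establish the finite-sample power of the comparison, and they leave open the corresponding classification for nonlinear equations.

## Appendix

### Proof of Theorem 1

We use the FKG inequality in the following form (Fortuin et al., 1971; Karlin and Rinott, 1980). Suppose that a probability measure on $(0,\infty)^n$ has a density $D$ with respect to a product measure, and that $D(\tau\vee\tau')D(\tau\wedge\tau')\ge D(\tau)D(\tau')$. Then any two coordinatewise nondecreasing functions have nonnegative covariance, provided the expectations exist. For smooth positive $D$, the hypothesis holds if $\partial_i\partial_j\log D\ge0$ for $i\ne j$.

Write $\mathbf W=A\varepsilon$ and $Y=b\cdot\varepsilon$, where $A$ has full row rank and columns $a_j$. Define

$$
\Sigma(\tau)=\sum_j\tau_ja_ja_j^{\top},\qquad D=(\det\Sigma)^{-1/2},\qquad L_{\mathbf w}=e^{-\mathbf w^\top\Sigma^{-1}\mathbf w/2},
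$$

$$
Q(\tau)=\operatorname{Var}(Y\mid\mathbf W,\tau)=\min_{\theta}\sum_j\tau_j(b_j-\theta\cdot a_j)^2 .
$$

The minimizer is $\theta(\tau)$. Let $\nu$ be the law of $\tau$, which is a product measure. The posterior of $\tau$ given $\mathbf W=\mathbf w$ is $\pi_{\mathbf w}\propto DL_{\mathbf w}\,\nu$, and

$$
\sigma_{Y|\mathbf W}(\mathbf w)=E_{\pi_{\mathbf w}}Q+\operatorname{Var}_{\pi_{\mathbf w}}(\theta\cdot\mathbf w).\tag{4}
$$

We first check integrability. Let $A^{(i)}$ be $A$ with row $i$ replaced by $b$. Cramer's rule and the Cauchy–Binet formula give

$$
\theta_i(\tau)=\frac{\sum_B\det A_B\,\det A^{(i)}_B\prod_{j\in B}\tau_j}{\sum_B(\det A_B)^2\prod_{j\in B}\tau_j},\tag{5}
$$

where $B$ runs over the column sets for which $A_B$ is square and invertible. The denominator is $\det\Sigma$. Thus $\theta_i$ is a weighted average of finitely many constants, and it is bounded.

Fix one such $B$. For a constant $C$ we have $D\le C\prod_{j\in B}\tau_j^{-1/2}$. Choosing $\theta$ to cancel the terms indexed by $B$ gives $Q\le C\sum_{j\notin B}\tau_j$. By independence, $D$ and $DQ$ are $\nu$-integrable. Since $0<L_{\mathbf w}\le1$, dominated convergence shows that Eq. 4 is finite and continuous in $\mathbf w$.

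Next,

$$
\partial_i\partial_j\log D=\tfrac12\big(a_i^\top\Sigma^{-1}a_j\big)^2\ge0,
$$

so the FKG inequality applies to $\pi_{\mathbf 0}$. The function $Q$ is a minimum of nondecreasing functions, and hence nondecreasing. The function $L_{\mathbf w}$ is nondecreasing because $\Sigma$ increases in the positive semidefinite order. Therefore

$$
E_{\pi_{\mathbf w}}Q=\frac{E_{\pi_{\mathbf 0}}[QL_{\mathbf w}]}{E_{\pi_{\mathbf 0}}L_{\mathbf w}}\ \ge\ E_{\pi_{\mathbf 0}}Q=\sigma_{Y|\mathbf W}(\mathbf 0).
$$

Together with Eq. 4, this proves Eq. 1. $\square$

### Proof of Theorem 2

The implications iv) $\Rightarrow$ iii) $\Rightarrow$ ii) $\Rightarrow$ i) are immediate. By continuity, it makes no difference whether the properties hold everywhere or almost everywhere. The last assertion of the theorem follows from Theorem 1 and the failure of i). It remains to prove i) $\Rightarrow$ v) $\Rightarrow$ iv).

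Let $J$ index the non-Gaussian noises and put $\tau^0=E\tau$. Give the space $\mathbb R^n$ of noise values the inner product $\langle e,e'\rangle=\sum_je_je_j'/\tau^0_j$. Let $K$ be the subspace on which $\mathbf S=\mathbf 0$. The restriction to $K$ of a linear form $U$ is $\langle\tilde U,\cdot\rangle$ for a unique $\tilde U\in K$.

Independent Gaussian noises with variances $\tau^0$, conditioned on $\mathbf S=\mathbf 0$, form a standard Gaussian vector in $K$. Hence $\langle\tilde U,\tilde U'\rangle$ is the partial covariance of $U$ and $U'$ given $\mathbf S$. Two nodes of $\Gamma_{\mathbf S}$ are thus joined exactly when their vectors are not orthogonal.

*i) implies v).* Apply Eq. 1 with $\mathbf w=(x,\mathbf 0)$. The coefficient $\theta_X(\tau)$ of $X$ equals a constant $a'$ almost surely under $\pi_{\mathbf w}$. This measure is equivalent to $\nu$, so by continuity $\theta_X=a'$ on the support of $\nu$.

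That support is a product set with at least two values in each coordinate $j\in J$. By Eq. 5, $(\theta_X-a')\det\Sigma$ has degree at most one in each coordinate. It therefore vanishes for all positive values of $(\tau_j)_{j\in J}$, with the other coordinates fixed at $\tau_j^0$. Taking $\tau=\tau^0$ gives $a'=a$. Hence $\operatorname{Cov}(R,X\mid\mathbf S,\tau)=0$ for all these $\tau$.

Set $1/\tau_j=1/\tau_j^0-\lambda_j$ for $j\in J$, with $\lambda$ small. The conditional Gaussian law on $K$ has precision operator $I-\sum_{j\in J}\lambda_j\,\tilde\varepsilon_j\otimes\tilde\varepsilon_j$. Expanding its inverse gives

$$
0=\langle\tilde R,\tilde X\rangle+\sum_{k\ge1}\ \sum_{j_1,\dots,j_k\in J}\lambda_{j_1}\cdots\lambda_{j_k}
\langle\tilde R,\tilde\varepsilon_{j_1}\rangle\langle\tilde\varepsilon_{j_1},\tilde\varepsilon_{j_2}\rangle\cdots\langle\tilde\varepsilon_{j_k},\tilde X\rangle .
$$

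The constant term shows that $R$ and $X$ are not adjacent. We exclude longer paths by a shortest-path argument familiar from Gaussian graphical models. Suppose that a shortest path from $R$ to $X$ has interior nodes $j_1,\dots,j_k$. It has no chords, so no other ordering of these nodes gives a nonzero product. The coefficient of $\lambda_{j_1}\cdots\lambda_{j_k}$ is then nonzero, a contradiction.

*v) implies iv).* Let $K_1$ be spanned by the vectors of the component of $X$, and let $K_2$ be its orthogonal complement in $K$. Then

$$
\tilde X\in K_1,\qquad\tilde R\in K_2,\qquad\tilde\varepsilon_j\in K_1\cup K_2\quad(j\in J).\tag{6}
$$

The density of the noises has the form $e^{-\|e\|^2/2}\prod_{j\in J}h_j(e_j)$ for some positive functions $h_j$. On the set $\mathbf S=\mathbf s$, write $e=e^{\mathbf s}+e^1+e^2$, where $e^{\mathbf s}$ is fixed and orthogonal to $K$, and $e^i\in K_i$. The squared norm is the sum of the three squared norms. By Eq. 6, each $e_j$ with $j\in J$ depends on at most one of $e^1$ and $e^2$.

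The conditional density therefore factorizes, and $e^1$ and $e^2$ are conditionally independent. Given $\mathbf s$, $X$ is a function of $e^1$ and $R$ is a function of $e^2$. $\square$

### Proof of Theorem 3 and Proposition 1

Proof of Theorem 3: On $K$, solving the equations of the variables outside $\mathbf S$ gives

$$
V_i=\sum_{j\notin\mathbf S}\phi_{ij}\,\varepsilon_j\qquad(i\notin\mathbf S).
$$

Here $\phi_{ij}$ sums over the directed paths from $V_j$ to $V_i$ that avoid $\mathbf S$, and $\phi_{ii}=1$. These $n-|\mathbf S|$ noises determine all the variables on $K$, and $\dim K=n-|\mathbf S|$. Their vectors $\tilde\varepsilon_j$ therefore form a basis of $K$.

By Theorem 2, Eq. 6 holds, and now $J$ contains every index. The basis thus splits into a basis of $K_1$ and a basis of $K_2$. The vector $\tilde X\in K_1$ has coefficient $1$ on $\tilde\varepsilon_X$, so $\tilde\varepsilon_X\in K_1$. The vector $\tilde R\in K_2$ has coefficient $\phi_{YX}-a$ on $\tilde\varepsilon_X$, so $a=\phi_{YX}$.

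If $a\ne0$, there is a directed path from $X$ to $Y$. If $a=0$, condition iv) reads $Y\perp X\mid\mathbf S$. $\square$

Proof of Proposition 1: If $Y$ has no children, its noise is independent of all the other variables, and i) holds. Conversely, suppose that i) holds for a child $X$ of $Y$. Theorem 3 gives $a=0$. The space $K$ is two-dimensional, so $K_1$ is spanned by $\tilde X$ and $K_2$ by $\tilde Y$. But $\tilde\varepsilon_X=\tilde X-b_{XY}\tilde Y$ lies in neither, which contradicts Eq. 6. $\square$

### Proof of Theorem 4

Let $P$ be the law of $X$ and put $r(y)=\int e^{-|y-x|}P(dx)$. The posterior is $P_y(dx)=e^{-|y-x|}P(dx)/r(y)$. It has moments of all orders, and we write $E_y$ for its expectation.

Suppose that $\sigma_{X|Y}\equiv c$. Since $P_y$ is equivalent to $P$, we have $c>0$. Also $c=2-E\big[E(\varepsilon\mid Y)^2\big]$. The conditional mean $E(\varepsilon\mid Y)$ does not vanish almost surely, because

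$$
E[\varepsilon e^{i\xi Y}]=\frac{2i\xi}{(1+\xi^2)^2}\,Ee^{i\xi X}\ne0
$$

for small $\xi\neq0$. This proves i). From now on, $0<c<2$ and $\gamma=\sqrt c$.

**Step 1: Reduction to differential equations.** Put $m(y)=E_yX$, $\mu=y-m$ and $d=c-\mu^2$. Posterior moments are locally Lipschitz in $y$. Off the atoms of $P$, every polynomial $F$ satisfies

$$
\frac{\mathrm d}{\mathrm dy}E_yF(X)=\operatorname{Cov}_y\big(F(X),\operatorname{sign}(X-y)\big).
$$

Constancy of the variance thus gives $E_y[((X-m)^2-c)\operatorname{sign}(X-y)]=0$. The same expectation without the sign is also zero. Hence, off the atoms,

$$
\int_{x<y}\big((x-m(y))^2-c\big)e^{x}P(dx)=0=\int_{x>y}\big((x-m(y))^2-c\big)e^{-x}P(dx).\tag{7}
$$

Let $I$ be the interior of the convex hull of the support of $P$. For $y\in I$ not an atom, define

$$
\alpha=m-E_y[X\mid X<y],\qquad\beta=E_y[X\mid X>y]-m,\qquad q=P_y(X<y),\qquad\kappa=m'.
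$$

Then $\alpha,\beta>0$ and $q\alpha=(1-q)\beta$, so

$$
q=\frac{\beta}{\alpha+\beta},\qquad\kappa=\frac{2\alpha\beta}{\alpha+\beta},\qquad\frac{r'}r=\frac{\alpha-\beta}{\alpha+\beta}.\tag{8}
$$

For independent draws $X_1,X_2$ from $P_y$ we also have $\kappa=2E[(X_2-X_1)\mathbf 1\{X_1<y<X_2\}]$. Thus $\kappa$ is bounded away from zero on compact subsets of $I$.

The first integral in Eq. 7 is a sum of products of locally Lipschitz functions and functions of locally bounded variation. Differentiating it in the sense of measures gives

$$
d(y)\,P(dy)=r(y)\,\kappa(y)^2\,dy\quad\text{on }I.\tag{9}
$$

It follows that $d>0$ almost everywhere on $I$. A zero of the locally Lipschitz function $d$ would make $1/d$ nonintegrable and give $P$ infinite mass. Hence $d>0$ throughout $I$, and $P$ has the density $p=r\kappa^2/d$ there. There are then no atoms in $I$, so $\kappa$ and $p$ are continuous. Differentiating the two truncated means gives

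$$
(m-\alpha)'=\frac{p\,(\alpha+\mu)}{rq},\qquad(m+\beta)'=\frac{p\,(\beta-\mu)}{r(1-q)} .
$$

Use $t=m(y)$ as the independent variable, and denote its derivative by a dot. We obtain

$$
\dot\alpha=1-\frac{2\alpha(\alpha+\mu)}d,\qquad
\dot\mu=\frac1{2\alpha}+\frac1{2\beta}-1,\qquad
\dot\beta=-1+\frac{2\beta(\beta-\mu)}d.\tag{10}
$$

By Eq. 7 and the strict Jensen inequality, the solution lies in

$$
\Omega=\{0<\alpha<\gamma,\ \ |\mu|<\gamma,\ \ 0<\beta<\gamma\}.
$$

If $I$ is unbounded above, so is the range of $t$, because $|\mu|<\gamma$. Suppose instead that $I$ has a right endpoint $\ell$. As $y\uparrow\ell$, the posterior restricted to $X>y$ concentrates at $\ell$, and Eq. 7 gives $\mu\to\gamma$ and $\beta\to\gamma$. An atom at $\ell$ would keep $\kappa$ away from zero while $d=O(\ell-y)$, which Eq. 9 excludes. The left endpoint is treated in the same way.

Call a solution of Eq. 10 in $\Omega$ on an interval $(t_-,t_+)$ *admissible* if it satisfies two conditions:

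- If $t_+$ is finite, then $(\mu,\beta)\to(\gamma,\gamma)$ at $t_+$.
- If $t_-$ is finite, then $(\mu,\alpha)\to(-\gamma,\gamma)$ at $t_-$.

Every $P$ with $\sigma_{X|Y}\equiv c$ gives an admissible solution. This solution determines $P$, through $y=t+\mu$, Eqs. 8 and 9, and normalization. A shift of $t$ corresponds to a translation of $P$.

**Step 2: An order between solutions.** In the coordinates $z=(u,\mu,v)=(1/\alpha,\mu,1/\beta)$, the set $\Omega$ is convex and

$$
\dot u=-u^2+\frac{2(1+\mu u)}d,\qquad\dot\mu=\frac{u+v}2-1,\qquad\dot v=v^2-\frac{2(1-\mu v)}d .
$$

Since $u,v>1/\gamma$,

$$
\frac{\partial\dot u}{\partial\mu}=\frac{2\,[u(c+\mu^2)+2\mu]}{d^2}>0,\qquad
\frac{\partial\dot v}{\partial\mu}=\frac{2\,[v(c+\mu^2)-2\mu]}{d^2}>0 .
$$

Let $\delta$ be the difference of two solutions, or the derivative $\dot z$ of one solution. It satisfies a linear system whose matrix is tridiagonal, with positive entries next to the diagonal. Call a vector *signed* if its components are all $\ge0$ or all $\le0$. The comparison principle for irreducible cooperative systems (Smith, 1995, Chapter 4) gives:

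(O) If $\delta(t_0)$ is signed and nonzero, all its components have that sign strictly at later times, as long as the solutions remain in $\Omega$.

The reflection $(u,\mu,v)(t)\mapsto(v,-\mu,u)(-t)$ preserves the equations and admissibility. We combine it with an elementary fact:

(R) If $\delta_1=0$ or $\delta_3=0$, then $(\delta_1,\delta_2,\delta_3)$ or $(\delta_3,-\delta_2,\delta_1)$ is signed.

Together, (O) and (R) are a three-dimensional form of the sign-counting method of Smillie (1984).

**Step 3: An admissible solution exists.** For $h\in(0,\gamma)$, start at $t=0$ from $\alpha=\beta=h$ and $\mu=0$. This solution is invariant under the reflection. Let $[0,T)$ be its maximal forward interval in

$$
\Omega'=\Omega\cap\{\alpha+\mu>0,\ \beta-\mu>0\}.
$$

*The time $T$ is finite.* Suppose that $T=\infty$. If $\dot u$ or $\dot v$ vanishes at some $t_1>0$, then (R) and the symmetry show that $\dot z(t_1)$ or $\dot z(-t_1)$ is signed. By (O), $u$ and $v$ are then monotone after $t_1$; if $\dot z$ vanishes, they are constant. If neither derivative ever vanishes, they are also monotone.

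Hence $\alpha$ and $\beta$ have limits $\alpha_*$ and $\beta_*$, and $|\dot\alpha|+|\dot\beta|$ is integrable. Since $\mu$ is bounded, the limit of $\dot\mu$ is zero, that is, $1/\alpha_*+1/\beta_*=2$. Choose times tending to infinity along which $\dot\alpha,\dot\beta\to0$ and $\mu\to\mu_*$. Multiplying Eq. 10 by $d$ gives

$$
c-\mu_*^2=2\alpha_*(\alpha_*+\mu_*)=2\beta_*(\beta_*-\mu_*).
$$

Thus $\mu_*=\beta_*-\alpha_*$ and $c=\alpha_*^2+\beta_*^2$. The harmonic mean of $\alpha_*$ and $\beta_*$ is $1$, so $c\ge2$, a contradiction.

*The possible limits at $T$.* In $\Omega'$, the functions $t-\alpha$, $t+\beta$ and $t+\mu$ increase. The limits $\alpha_T,\beta_T,\mu_T$ therefore exist. If $\beta_T=0$, then $\beta\le T-t$ and $\int^T\dot\mu=\infty$. Hence $\beta_T>0$. If $\mu_T=-\gamma$, then $d\le2\gamma(T-t)$ and $\int^T\dot\beta=\infty$. Hence $\mu_T>-\gamma$.

Suppose that $\mu_T<\gamma$. Then $\alpha_T>0$, since $\alpha\to0$ would give $\dot\alpha\to1$. The vector field is smooth at the limit point, which must lie on one of four faces of $\Omega'$:

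| Face | Derivative on the face | Direction |
|---|---|---|
| $\alpha=\gamma$ | $\dot\alpha=1-2\gamma/(\gamma-\mu)<0$ | inward |
| $\alpha=-\mu$ | $\dot\alpha+\dot\mu=1/\kappa>0$ | inward |
| $\beta=\gamma$ | $\dot\beta=-1+2\gamma/(\gamma+\mu)>0$ | outward |
| $\beta=\mu$ | $\dot\beta-\dot\mu=-1/\kappa<0$ | outward |

Only the last two faces can be reached. Let $H_+$ and $H_-$ be the sets of $h$ for which $\mu_T<\gamma$ and the exit is through $\beta=\gamma$ and $\beta=\mu$, respectively. These sets are disjoint. Both exits are transversal, so each condition is open jointly in $(c,h)$.

At $(\alpha,\mu,\beta)=(\gamma,0,\gamma)$ we have $\dot\alpha=-1$ and $\dot\beta=1$. Hence $H_+$ contains all $h$ close to $\gamma$. For small $h$, divide $\alpha,\mu,\beta$ by $h$ and put $t=h^2s$. As $h\to0$, the rescaled solution converges to $(1,s,1)$, which crosses $\beta=\mu$ transversally at $s=1$. Hence $H_-$ contains all small $h$.

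By connectedness, some $h$ belongs to neither set. For this $h$ we have $\mu_T=\gamma$, and $\mu<\beta<\gamma$ gives $\beta_T=\gamma$. Also $\alpha_T=0$, since otherwise $\dot\mu$ is bounded, $d=O(T-t)$, and $\int^T\dot\alpha=-\infty$. By reflection we obtain an admissible solution $z^*$ on $(-T,T)$. Its first component tends to $1/\gamma$ at $-T$ and to $\infty$ at $T$.

**Step 4: The solution comes from a distribution.** Along $z^*$, define $q$ and $\kappa$ by Eq. 8 and put $y=t+\mu$. Since $\dot y=1/\kappa>0$, this maps $(-T,T)$ onto $(-\ell,\ell)$, where $\ell=T+\gamma$.

Define $r>0$, up to a constant factor, by Eq. 8. It is bounded because $|r'/r|\le1$. Put $p=r\kappa^2/d$ on $(-\ell,\ell)$ and $p=0$ elsewhere. On that interval, $r$ and $p$ are even, positive and analytic.

Let $Z=e^yrq$. Eq. 10 gives $\frac{\mathrm d}{\mathrm dt}(y+\log r)=1/\beta$ and $\frac{\mathrm d}{\mathrm dt}\log q=-1/\beta+2\alpha/d$. Consequently

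$$
\dot Z=\frac{2\alpha}dZ=e^yp\,\dot y,\qquad
\frac{\mathrm d}{\mathrm dt}\Big[Z\,\big(1,\ t-\alpha,\ t^2-2t\alpha+c\big)\Big]=\dot Z\,(1,y,y^2).
$$

As $t\downarrow-T$ we have $\alpha\to\gamma$ and $\beta\to0$, so $Z\to0$. Integrating, centering at $t$, and then reflecting gives

$$
\int_{-\ell}^{y}\big(1,\ x-t,\ (x-t)^2\big)e^{x-y}p(x)\,dx=rq\,(1,-\alpha,c),
$$

$$
\int_{y}^{\ell}\big(1,\ x-t,\ (x-t)^2\big)e^{y-x}p(x)\,dx=r(1-q)\,(1,\beta,c).
$$

In particular $p$ is integrable, and we normalize it. The two lines add up to $r\,(1,0,c)$. The posterior therefore has mean $t$ and variance $c$ for $|y|<\ell$. It does not depend on $y$ for $y\ge\ell$, nor for $y\le-\ell$. By continuity, $\sigma_{X|Y}\equiv c$ on $\mathbb R$.

Given $Y=y$, the residual $X-m(y)$ has support $[-\ell-m(y),\,\ell-m(y)]$, which varies with $y$. Any residual independent of $Y$ would differ from this one by a constant. So no independent residual exists, which proves iii) for this distribution and its translates.

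**Step 5: Uniqueness.** Let $z$ be any admissible solution. The first component of $z^*$ takes every value in $(1/\gamma,\infty)$. We can therefore shift $z$ so that the two first components agree at some time $t_0$. By (R), after reflecting both solutions if necessary, $z-z^*$ is signed at that time.

Suppose that it is nonzero. By (O), its three components have the same strict sign slightly later. A further small shift of $z$ preserves this and ensures $t_+\ne T$. The strict sign then persists up to the finite time $\min(t_+,T)$.

At that time, one solution tends to $\mu=\gamma$ and $v=1/\gamma$. The other is still in $\Omega$, with $\mu<\gamma$ and $v>1/\gamma$. The differences in $\mu$ and in $v$ thus have opposite signs, a contradiction.

Hence $z=z^*$ at $t_0$, and so on their common interval. The two intervals coincide, because $|\mu|\to\gamma$ at finite endpoints. With Step 1, this completes ii) and iii).

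**Step 6: Every variance occurs.** By Step 5, exactly one value $h(c)$ lies outside $H_-\cup H_+$. Thus $H_-=(0,h(c))$ and $H_+=(h(c),\gamma)$. The joint openness of the two exit conditions makes $h(c)$ continuous.

Continuous dependence of solutions shows that $T(c)$ is lower semicontinuous. For the other direction, $\dot\alpha\le1$ gives

$$
2\sqrt2>\mu(t+s)-\mu(t)\ge\tfrac12\log\big(1+s/\alpha(t)\big)-s\qquad\text{whenever }t<t+s<T.
$$

The remaining time is therefore small, uniformly in $c$, once $\alpha(t)$ is small. Since $\alpha_T=0$, it follows that $T(c)$ is also upper semicontinuous. Hence $\ell(c)$ is continuous.

The function $\log(r(y)/r(0))$ is $1$-Lipschitz. It depends continuously on $c$ at each point of $(-\ell,\ell)$, and it has slope $-\operatorname{sign}y$ outside. As $r$ is proportional to the density of $Y$, dominated convergence shows that $\operatorname{Var}X=\operatorname{Var}Y-2$ is continuous in $c$.

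For $\gamma<1$, the bound $\dot\mu\ge1/\gamma-1$ gives $T\le\gamma^2/(1-\gamma)$. Thus $\operatorname{Var}X\le\ell^2\to0$ as $c\to0$. Comparison with the best linear predictor gives $c\le2\operatorname{Var}X/(2+\operatorname{Var}X)$, so $\operatorname{Var}X\to\infty$ as $c\to2$. The intermediate value theorem proves iv). $\square$
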